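\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Err}{\mathrm{Err}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lem}[Theorem]{Lemma}
\newtheorem{Pro}[Theorem]{Proposition}
\newtheorem{cor}[Theorem]{Corollary}
\newtheorem{assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[Theorem]{Definition}
\newtheorem{rem}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Small thresholds in the level-set approach to McKean-Vlasov control:
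an entropy game, with application to portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $N$-particle version of the level-set method of Germain, Pham and Warin for McKean-Vlasov control under constraints in law. The method estimates the value by the first cost level at which an auxiliary loss falls below a threshold $\varepsilon_N\to0$, and we determine how small this threshold can be. If $\varepsilon_N=e^{-(\gamma+o(1))N}$, then for all but countably many constraint levels the estimate converges to the value of a game in which an adversary may distort the noise by a relative entropy $\gamma$. This is the constrained value when $\gamma=0$, and it can be strictly larger for every $\gamma>0$. The result is proved in continuous time and without common noise, for a deterministic initial state, a compact control set, and bounded Lipschitz data that do not involve the law of the control. The volatility may be controlled, provided that it is uniformly elliptic or depends only on time and on the control.

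For the unconstrained mean-variance problem, with unbounded portfolios, we compute the limit. Beyond an explicit $\gamma$ it is the value of not investing. For large $N$ and any threshold $\varepsilon\le1/N$, the error has the exact order $\min\{1,\sqrt{\log(1/\varepsilon)/N}\}$. The lower bounds hold for controls that observe all the particles.
\end{abstract}

\noindent\textbf{Keywords:} mean-field control, state constraints, large deviations, differential games.

\section{Introduction}

The level-set approach describes the value of a state-constrained control problem through the zeros of an unconstrained value function \cite{ABZ,BPZ}. Germain, Pham and Warin \cite{GPW} carried it over to McKean-Vlasov dynamics with constraints on the law of the state. Their Algorithm 1 replaces this law by the empirical measure of $N$ particles. It minimizes the expected excess of the empirical cost over a level $z$, plus the expected violation of the constraints, and returns the first $z$ at which this loss is at most $\varepsilon$. The mean-field representation corresponds to $\varepsilon=0$, and the recommended threshold is accordingly very small.

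The limit theory of mean-field control \cite{Lacker,DPT} describes such a loss up to an error $o(1)$. This does not locate its level sets at very small heights, which depend on rare events. Daudin \cite{Daudin} obtains a mean-field limit with almost sure constraints on the empirical measure, but there the drift is unbounded and the cost is only counted in expectation. Rare events of uncontrolled particle systems are described in \cite{DG,BDF}. In finite dimension, the control of a rare event or of an exponential cost under small noise leads to a differential game \cite{DK,James}; see \cite{CF} for a recent path-dependent result. For large populations, the closest works we know are \cite{DLR}, on a risk-sensitive exit problem for finite-state agents, and \cite{DJS}. The latter proves the convergence of particle approximations for semilinear Hamilton-Jacobi equations on the space of measures on the torus, with nonconvex Hamiltonians. A logarithmic transform leads to equations of this type when the volatility is not controlled. Zero-sum McKean-Vlasov games are studied in \cite{CP}, and mean-field games with an adversary penalized by entropy in \cite{DL}.

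In this paper, we identify the limit of the particle level sets at every exponential scale $\varepsilon\approx e^{-\gamma N}$, for bounded Lipschitz data and a possibly controlled volatility (Assumption \ref{ass}). Theorem \ref{th:main} extends the two-sided bound of \cite[Theorem 2.4]{GPW}, which it recovers at $\gamma=0$. The controller must now meet the constraints against every distortion of the noise of entropy at most $\gamma$. Hence, whenever the value is continuous in the constraint level, the method is consistent if $\varepsilon\to0$ and $\log(1/\varepsilon)=o(N)$, and $o(N)$ cannot be replaced by $O(N)$. For the mean-variance benchmark of \cite{GPW} we compute the limit and the exact order of the error (Theorem \ref{th:mv}). All statements concern the exact expected loss in continuous time. We make no claim about the sampled losses in the experiments of \cite{GPW}.

The proof uses no comparison principle. It combines the extremal aiming at a guide of Krasovskii and Subbotin \cite{KS}, used for deterministic mean-field games in \cite{Av}, with conditioning on a small set of empirical measures, in the spirit of Csisz\'ar \cite{Cs}.

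Section \ref{sec:game} introduces the game and proves the representation. Section \ref{sec:policy} shows that the policies of \cite[Algorithm 1]{GPW} can do much worse than this game when $\gamma>0$. Section \ref{sec:mv} treats portfolio selection.

\section{Level sets of the particle system}\label{sec:game}

We write $\Lc(\xi)$ for the law of $\xi$. Probability measures on $\R^d$ are compared by the distance $\dd(\mu,\nu)=\inf\E[1\wedge|\xi-y|]$, the infimum being over all $\xi\sim\mu$, $y\sim\nu$. Consider the dynamics
\[
\di X_t=b(t,X_t,\alpha_t,\Lc(X_t))\,\di t+\sigma(t,X_t,\alpha_t,\Lc(X_t))\,\di W_t,\qquad X_0=x_0\in\R^d .
\]
The control $\alpha$ takes values in $A$, and is progressive for the filtration generated by $W$ and an independent atomless $\sigma$-field $\Fc_0$. With $\widehat g(\mu)=\int g(x,\mu)\mu(\di x)$ and $\theta\in\R$, set
\[
V^\theta=\inf_\alpha\big\{\widehat g(\Lc(X_T)) :\ \Psi(t,\Lc(X_t))+\theta\le0\ \ \forall t\in[0,T],\quad \varphi(\Lc(X_T))+\theta\le0\big\},
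\]
where $\inf\emptyset=+\infty$. The constrained value is $V=V^0$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item $A$ is a compact subset of a Euclidean space. The functions $b,\sigma,g,\Psi,\varphi$ are bounded, Borel, and Lipschitz in $(x,\mu)$ for $|\cdot|$ and $\dd$, uniformly in $(t,a)$. Moreover $b,\sigma$ are continuous in $a$, and $\Psi$ is Lipschitz in $t$, uniformly in $\mu$.
\item For every $\eta>0$ there is $r\in(0,1]$ such that, for all $t$, $a$ and $p\in\R^d$,
\begin{equation}\label{eq:S}
|\sigma(t,x,a,\mu)^\top p|^2\le(1+\eta)|\sigma(t,y,a,\nu)^\top p|^2
\quad\text{if } |x-y|\le r,\ \dd(\mu,\nu)\le r .
\end{equation}
\end{enumerate}
\end{assumption}

\begin{rem}
The second condition follows from the first if $\sigma\sigma^\top$ is uniformly elliptic. It also holds for any $\sigma=\sigma(t,a)$, degenerate or not. It is preserved when a coordinate without noise is added to the state. A running cost $f$ with the same regularity as $b$ is therefore covered: we append $\int_0^tf\,\di s$ to the state, and add this coordinate, truncated at $\pm T\|f\|_\infty$, to $g$.
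\end{rem}

A \emph{particle control} consists of a filtered probability space, a Brownian motion $(W^1,\dots,W^N)$ in $(\R^d)^N$, and a progressive process $(\alpha^1,\dots,\alpha^N)$ in $A^N$. The particles solve
\begin{equation}\label{eq:part}
\di X^i_t=b(t,X^i_t,\alpha^i_t,\mu^N_t)\,\di t+\sigma(t,X^i_t,\alpha^i_t,\mu^N_t)\,\di W^i_t,\qquad X_0^i=x_0,\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}.
\end{equation}
For a fixed $\Lambda>0$, the continuous-time versions of the loss and of the output of \cite[Algorithm 1]{GPW} are
\begin{align}
w_N(z)&=\inf\E\Big[\{\widehat g(\mu^N_T)-z\}_++\Lambda\int_0^T\{\Psi(t,\mu^N_t)\}_+\di t+\Lambda\{\varphi(\mu^N_T)\}_+\Big],\label{eq:w}\\
\Zc_N(\varepsilon)&=\inf\{z\in\R:\ w_N(z)\le\varepsilon\}.\label{eq:Z}
\end{align}
The infimum in \eqref{eq:w} runs over all particle controls.

\begin{rem}\label{rem:weak}
Allowing arbitrary filtrations does not change $w_N$. Any control is an $L^2$-limit of piecewise constant controls, along which the states converge in $L^2$. The joint law of a piecewise constant control and of the noise can be reproduced in the Brownian filtration enlarged by $\Fc_0$, by sampling successive conditional laws with independent uniform variables. The same approximation applies to the McKean-Vlasov equation.
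\end{rem}

\subsection{A game with an entropy budget}

Following Fleming \cite{Fl}, we define the game through time discretization. Let $h=T/n$ and $t_k=kh$. On $[t_k,t_{k+1}]$, put
\[
\Gamma_\mu(\xi,\alpha,W)=\xi+\int_{t_k}^{t_{k+1}}b(t,\xi,\alpha_t,\mu)\,\di t+\int_{t_k}^{t_{k+1}}\sigma(t,\xi,\alpha_t,\mu)\,\di W_t .
\]
The game starts from $\mu_0=\delta_{x_0}$, and both players see all previous moves. Stage $k$ is played as follows.
\begin{itemize}
\item The controller chooses a \emph{plan} $\pi_k$. This is the law of a triple $(\xi,\alpha,W)$ on some filtered space, where $\xi\sim\mu_k$ is $\Fc_{t_k}$-measurable, $\alpha\in L^2([t_k,t_{k+1}];A)$ is progressive, and $W$ is a Brownian motion started from $0$ at time $t_k$.
\item The adversary chooses a \emph{reply} $Q_k$, a law with the same first marginal as $\pi_k$, and pays the relative entropy $\Ent(Q_k|\pi_k)$. The payments must add up to at most $\gamma$.
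\item The next state $\mu_{k+1}$ is the law of $\Gamma_{\mu_k}(\xi,\alpha,W)$ under $Q_k$.
\end{itemize}
The payoff is $\widehat g(\mu_n)$ if $\Psi(t_k,\mu_k)+\theta\le0$ for all $k\le n$ and $\varphi(\mu_n)+\theta\le0$. It is $+\infty$ otherwise. The value
\[
V_n(\gamma,\theta)=\inf_{\pi_0}\sup_{Q_0}\cdots\inf_{\pi_{n-1}}\sup_{Q_{n-1}}\ \text{payoff}
\]
is nondecreasing in $\theta$, and we set
\[
V_-(\gamma)=\lim_{\theta\uparrow0}\limsup_{n\to\infty}V_n(\gamma,\theta),\qquad
V_+(\gamma)=\lim_{\theta\downarrow0}\liminf_{n\to\infty}V_n(\gamma,\theta).
\]

\subsection{Representation of the limit}

\begin{Theorem}\label{th:main}
Let Assumption \ref{ass} hold. If $\varepsilon_N\to0$ and $N^{-1}\log(1/\varepsilon_N)\to\gamma\in[0,\infty)$, then
\begin{equation}\label{eq:main}
V_-(\gamma)\le\liminf_{N\to\infty}\Zc_N(\varepsilon_N)\le\limsup_{N\to\infty}\Zc_N(\varepsilon_N)\le V_+(\gamma).
\end{equation}
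\end{Theorem}

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{th:main}:
\begin{enumerate}
\item For all $\theta$ outside a countable set, the estimate \eqref{eq:Z} computed with the constraints $\Psi+\theta$, $\varphi+\theta$ satisfies
\[
\lim_{N\to\infty}\Zc_N(\varepsilon_N)=\lim_{n\to\infty}V_n(\gamma,\theta).
\]
Both limits exist in $(-\infty,+\infty]$. Without constraints, that is for $\Psi=\varphi=-1$, this holds at $\theta=0$.
\item $V_-(0)=\lim_{\theta\uparrow0}V^\theta$ and $V_+(0)=\lim_{\theta\downarrow0}V^\theta$. In particular $\Zc_N(\varepsilon_N)\to V$ if $\gamma=0$ and $\theta\mapsto V^\theta$ is continuous at $0$.
\end{enumerate}
\end{cor}

The proofs are given in Section \ref{sec:proofs}. The two limits in the second item are the lower and upper bounds of \cite[(2.7)]{GPW}.

\begin{rem}
Three examples with $d=T=1$ and $\Psi=-1$ delimit these statements.
\begin{itemize}
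\item \emph{Consistency can fail for every $\gamma>0$.} Take $X=W$, $g(x)=\sin x$ and $\varphi=-1$, so that $V=0$. By Cram\'er's theorem, if $z>0$ is small then $w_N(z)\ge z\,\P(\widehat g(\mu_1^N)\ge2z)\ge ze^{-\gamma N/2}$ for large $N$. Hence $\lim\Zc_N(\varepsilon_N)\ge z>V$.
\item \emph{Both bounds in \eqref{eq:main} can be reached when they differ.} Take $X=W$, $g=0$ and $\varphi(\mu)=|\int\sin x\,\mu(\di x)|$. Then $w_N(z)-\{-z\}_+$ is a constant of order $N^{-1/2}$. Thus $\Zc_N(N^{-1/3})\to0=V_-(0)$, while $\Zc_N(1/N)=+\infty=V_+(0)$ for large $N$.
\item \emph{With unbounded data, $\gamma=0$ is not sufficient.} Take $\di X=\alpha\,\di t+X\di W$, $x_0=1$, $A=[0,1]$, $g(x)=x$ and $\varphi=-1$. This is a linear-convex problem with $V=1$. For $z>0$,
\[
w_N(z)\ge\P\big(e^{W_1-1/2}\ge N(z+1)\big)=e^{-(1/2+o(1))(\log N)^2}.
\]
Hence $\Zc_N(e^{-(\log N)^2})\to+\infty$.
\end{itemize}
\end{rem}

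\begin{rem}
We do not use the identity between $V$ and the mean-field zero level set stated in \cite[Theorem 2.11]{GPW} for linear-convex problems, because it needs a further assumption. A classical duality gap shows this. Take $\di X=\alpha\,\di t+\di W$, $A=\R^2$, $x_0=0$, $T=1$, and $\Psi=|m|-m_1$, $\widehat g=|1-m_2|$, where $m$ is the mean. The constraint forces $m_2=0$, so $V=1$. The controls $\alpha=(j,1)$ have cost $0$ and violation $O(1/j)$, so the zero level set starts at $0$. The proof in \cite{GPW} applies a convexity lemma to a modified constraint function which is not convex.
\end{rem}

\subsection{Tracking a guide}

Both inequalities in \eqref{eq:main} will follow from one tracking lemma. We fix $\gamma$ and assume $h\le1$. Constants $C$ and $C_0$ depend only on the data and on $\gamma$. Constants $C_r$ may also depend on a radius $r$, and constants $C_1$ on $r$ and on a weight $K$, both introduced below. None depends on $n$ or $N$. At stage $k$, time integrals are over $[t_k,t_{k+1}]$, and the size of a remainder $R$ is measured by
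\[
[R]=\E\big|\E[R\,|\,\Fc_{t_k}]\big|+\E|R|^2 .
\]

We use the following standard properties of entropy. First, $\Ent(\P(\cdot|E)\,|\,\P)=-\log\P(E)$. Second, total variation is at most $\sqrt{\Ent}$. Third, relative to a product measure, the entropies of the marginals add up to at most the total entropy. Finally, if $W$ is a $\P$-Brownian motion and $\Ent(\Q|\P)<\infty$, then
\begin{equation}\label{eq:foll}
W=B+\int_0^\cdot u_t\,\di t,\qquad \frac12\E^\Q\int|u_t|^2\di t\le\Ent(\Q|\P),
\end{equation}
with $B$ a $\Q$-Brownian motion and $u$ progressive \cite{Fo,Le}. This holds in any filtration. Indeed $\E^\Q\int v\cdot\di W\le\Ent(\Q|\P)+\frac12\E^\Q\int|v|^2\di t$ for bounded progressive $v$, and one concludes with the theorems of Riesz and L\'evy.

For the particle system, let $\osc(s,s')=\frac1N\sum_i\sup_{s\le t\le s'}|X^i_t-X^i_s|^2$.

\begin{lem}\label{lem:part}
Consider any particle control, and let $H\ge0$.
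\begin{enumerate}
\item $\P\big(\osc(s,s')>C_0(s'-s)(1+H)\big)\le e^{-NH}$.
\item Let $\Q\ll\P$ be such that $W^i=B^i+\int u^i\di t$ on $[t_k,t_{k+1}]$, with $(B^i)_i$ a $\Q$-Brownian motion and $\frac1{2N}\sum_i\E^\Q\int|u^i|^2\di t\le H$. Let $\hat x^i$ be $\Fc_{t_k}$-measurable points with $|\hat x^i-X^i_{t_k}|\le h^2$ and empirical measure $\hat\mu$. Add to $\Fc_{t_k}$ an independent uniform index $I$. Then, under $\Q$, the variable $R=X^I_{t_{k+1}}-\Gamma_{\hat\mu}(\hat x^I,\alpha^I,W^I)$ satisfies
\begin{equation}\label{eq:rem}
[R]\le Ch(\sqrt h+\sqrt H+H).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
If $\frac1{2N}\sum_i\E^\Q\int_s^{s'}|u^i|^2\di t\le H$, the Doob and Cauchy-Schwarz inequalities give
\begin{equation}\label{eq:osc}
\E^\Q[\osc(s,s')]\le C_0(s'-s)(1+H).
\end{equation}
If the event in the first item had probability larger than $e^{-NH}$, conditioning on it and using \eqref{eq:foll} would contradict \eqref{eq:osc}.

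For the second item, write
\[
R=X^I_{t_k}-\hat x^I+\int\Delta b\,\di t+\int\Delta\sigma\,u^I\di t+\int\Delta\sigma\,\di B^I,
\]
where $\Delta b,\Delta\sigma$ are the differences between the true and the frozen coefficients. They are bounded, and by \eqref{eq:osc} their second moments are at most $Ch(1+H)$. The last integral has conditional mean zero. The other terms have $L^1$-norm at most $h^2+Ch\sqrt{1+H}(\sqrt h+\sqrt H)$. Finally $\E^\Q|R|^2\le C(h^2+hH)$.
\end{proof}

Fix a smooth, radially nondecreasing function $\rho:\R^d\to[0,1]$, equal to $|x|^2$ near $0$ and to $1$ for $|x|\ge1$. For $r\in(0,1]$, let $\rho_r=\rho(\cdot/r)$ and
\[
D_r(\mu,\nu)=\min\big\{\E\rho_r(\xi-y):\ \xi\sim\mu,\ y\sim\nu\big\}.
\]
Then $\dd^2\le CD_1$, $D_1\le D_r$, and $D_r$ is $C_r$-Lipschitz for $\dd$ in each argument.

A \emph{step} is a tuple $(\xi,y,\alpha,W)$ on a filtered space, where $\xi,y$ are $\Fc_{t_k}$-measurable and $\alpha,W$ are as in a plan. An \emph{$H$-perturbation} of this step is a tuple $(\bar\xi,\bar y,\bar\alpha,\bar W)$, possibly on another filtered space and with the same measurability properties, such that:
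\begin{itemize}
\item its law has entropy at most $H$ relative to that of the step, and $\Lc(\bar\xi)=\Lc(\xi)$;
\item $\bar W=B+\int u\,\di t$, where $B$ is a Brownian motion and $\frac12\E\int|u|^2\di t\le H$.
\end{itemize}
Let $\mu,\nu$ be the laws of $\xi,y$. Given a bounded Borel function $p$ and remainders $R,\bar R$, we write
\begin{equation}\label{eq:ends}
\begin{aligned}
u^p_t&=\sigma(t,y,\alpha_t,\nu)^\top p(\xi,y), & e&=\tfrac12\E\textstyle\int|u^p_t|^2\di t,\\
y^+&=\Gamma_\nu\big(y,\alpha,W+\textstyle\int_{t_k}^\cdot u^p_t\di t\big)+R,\qquad & \xi^+&=\Gamma_\mu(\bar\xi,\bar\alpha,\bar W)+\bar R .
\end{aligned}
\end{equation}
In the next lemma $y$ is pushed towards $\xi$. The entropy $H$ of an arbitrary perturbation then pays both for the growth of the distance and for the energy $e$ of this push.

\begin{lem}\label{lem:step}
Let $K\ge1$, and let $(\xi,y)$ be optimal for $D_r(\mu,\nu)$. Put $D_r^+=D_r(\Lc(\xi^+),\Lc(y^+))$ and $\Err=C_1(h^2+hH^{1/4}+hH+[R]+[\bar R])$.
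\begin{enumerate}
\item[(a)] If $(\eta,r)$ satisfy \eqref{eq:S}, $\dd(\mu,\nu)\le r$ and $p=K\nabla\rho_r(\xi-y)$, then
\[
KD_r^++(1-\eta)e\le(1+C_rh)KD_r(\mu,\nu)+H+\Err .
\]
\item[(b)] If $r=K=1$ and $p=0$, then $D_1^+\le(1+Ch)D_1(\mu,\nu)+H+\Err$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Coupling.} Let $\xi'=\Gamma_\mu(\xi,\alpha,W)$ and $\bar\xi'=\Gamma_\mu(\bar\xi,\bar\alpha,\bar W)$. By absolute continuity, they are the same function of their respective tuples. Add an independent uniform variable to the initial $\sigma$-field of the perturbation. A maximal coupling, conditionally on $\bar\xi$, gives an $\Fc_{t_k}$-measurable $\hat y$ with $\Lc(\bar\xi,\hat y)=\Lc(\xi,y)$ and $\P(\hat y\ne\bar y)\le\sqrt H$.

The laws of $(\bar\xi,\hat y,\bar\alpha,\bar\xi')$ and $(\xi,y,\alpha,\xi')$ are then within $2\sqrt H$ in total variation. We can therefore couple them so that $(\bar\xi,\hat y)=(\xi,y)$ almost surely, and $(\bar\alpha,\bar\xi')=(\alpha,\xi')$ outside an event of probability at most $2\sqrt H$. We extend this coupling to the other variables through their conditional laws.

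Let $P=K\nabla\rho_r(\xi-y)$, $\Delta=(\xi^+-\xi)-(y^+-y)$ and $D=D_r(\mu,\nu)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
KD_r^+\le KD+\E[P\cdot\Delta]+C_rK\,\E|\Delta|^2 .
\end{equation}

\emph{First order term.} On each of the two original spaces, $P$ is bounded and $\Fc_{t_k}$-measurable. We use $P\cdot\sigma u\le\frac12|u|^2+\frac12|\sigma^\top P|^2$ and then replace $\bar\alpha$ by $\alpha$. This gives
\[
\E[P\cdot(\xi^+-\xi)]\le H+\E\int\Big(P\cdot b+\tfrac12|\sigma^\top P|^2\Big)(t,\xi,\alpha_t,\mu)\,\di t+C_1\big(h\sqrt H+[\bar R]\big).
\]
In both cases (a) and (b),
\[
\E[P\cdot(y^+-y)]\ge\E\int P\cdot b(t,y,\alpha_t,\nu)\,\di t+2e-C_1[R].
\]
We have $|P|\le C_rK(1\wedge|\xi-y|)$, and the two drifts differ by at most $C(1\wedge|\xi-y|+\dd(\mu,\nu))$. The terms in $b$ thus differ by at most $C_rhKD$. In case (a), $P$ vanishes unless $|\xi-y|\le r$, so \eqref{eq:S} bounds the term in $\sigma$ by $(1+\eta)e$. In case (b) this term is at most $ChD$.

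\emph{Second order term.} The Lipschitz property gives
\[
\E\big|(\xi'-\xi)-(\Gamma_\nu(y,\alpha,W)-y)\big|^2\le ChD,
\]
and the drift $u^p$ moves $y^+$ by at most $C_1h$. The variables $\xi'-\xi$ and $\bar\xi'-\xi-\int\sigma u\,\di t$ have $L^4$-norm at most $C\sqrt h$, and $\E|\int\sigma u\,\di t|^2\le ChH$. Since $\P(\bar\xi'\neq\xi')\le2\sqrt H$, we get $\E|\bar\xi'-\xi'|^2\le Ch(H^{1/4}+H)$. Altogether $\E|\Delta|^2\le ChD+\Err$. Inserting these bounds in \eqref{eq:taylor} proves the lemma.
\end{proof}

We now fix a tolerance $\tau>0$ and choose constants in the following order, with $C$ large enough for the proof of Lemma \ref{lem:track}. Take $\eta\in(0,1)$ with $C\eta\le\tau^2/2$, then $r$ as in \eqref{eq:S}, then $K\ge1$ with $C/K\le(r\wedge\tau)^2$. Put
\[
K_k=K(1+C_rh)^{n-k},\qquad \bar p=Ke^{C_rT}\|\nabla\rho_r\|_\infty,\qquad c_1=\|\sigma\|_\infty^2\bar p^2+1 ,
\]
where $C_r$ is the constant of Lemma \ref{lem:step}(a). Note that $e+h^2\le c_1h$ whenever $|p|\le\bar p$.

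\begin{defi}\label{def:guide}
A \emph{guide} is a collection of \emph{positions}. Each position has a stage $k\le n$, measures $\nu_0,\dots,\nu_k$, and a reserve $\beta\ge0$. There is an initial position, of stage $0$, with $\nu_0=\delta_{x_0}$ and $\beta\ge\gamma-\eta$. The following property is required.

Take a position of stage $k<n$, a law for $(\xi,y)$ with $y\sim\nu_k$, and a Borel function $p$ with $|p|\le\bar p$, where $p=0$ if $\beta<c_1h$. Then there exist a step with this initial law, a remainder with $[R]\le C_1h^{3/2}$, and a position of stage $k+1$ which extends $\nu_0,\dots,\nu_k$, such that
\[
\dd(\nu_{k+1},\Lc(y^+))\le h^2\qquad\text{and the new reserve is at least }\beta-e-h^2 .
\]
\end{defi}

A sequence $\mu_0=\delta_{x_0},\mu_1,\dots,\mu_n$ \emph{drives} the guide as follows. At stage $k$ we submit an optimal coupling of $(\mu_k,\nu_k)$ and the function $p$ of Lemma \ref{lem:step}(a), with weight $K_{k+1}$. From the first stage $k^*$ at which the reserve is below $c_1h$, if there is one, we use instead the coupling and the function $p=0$ of Lemma \ref{lem:step}(b). The step returned at stage $k$ depends only on $\mu_0,\dots,\mu_k$.

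\begin{lem}\label{lem:track}
Let $(\mu_k)$ drive a guide. Suppose that for each $k<n$ there are an $H_k$-perturbation of the returned step and a remainder $\bar R$, satisfying \eqref{eq:rem} with $H=H_k$, such that $\dd(\mu_{k+1},\Lc(\xi^+))\le2h^2$. Suppose also that $\sum_kH_k\le\gamma+\eta$. If $n$ is large enough, independently of the guide and of $(\mu_k)$, then $\max_k\dd(\mu_k,\nu_k)\le\tau$.
\end{lem}

\begin{proof}
Replacing $\Lc(\xi^+),\Lc(y^+)$ by $\mu_{k+1},\nu_{k+1}$ in Lemma \ref{lem:step} costs $C_1h^2$. By H\"older's inequality, the errors of all stages add up to at most
\[
C_1h\sum_k\big(\sqrt h+H_k^{1/4}+H_k\big)\le C_1h^{1/4},
\]
which we may assume to be at most $1$. We claim that, for $k\le k^*\wedge n$,
\begin{equation}\label{eq:sum}
K_kD_r(\mu_k,\nu_k)+(1-\eta)\sum_{j<k}e_j\le\sum_{j<k}H_j+C_1h^{1/4}.
\end{equation}
Indeed, \eqref{eq:sum} implies $\dd(\mu_k,\nu_k)^2\le C/K\le(r\wedge\tau)^2$. Lemma \ref{lem:step}(a) then applies at stage $k$, and summing its inequalities gives \eqref{eq:sum} at stage $k+1$. This also proves the lemma up to stage $k^*$.

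If $k^*<n$, the reserve has fallen from at least $\gamma-\eta$ to less than $c_1h$. Hence $\sum_{j<k^*}e_j\ge\gamma-\eta-C_1h$, and \eqref{eq:sum} gives
\[
D_1(\mu_{k^*},\nu_{k^*})+\sum_{j\ge k^*}H_j\le\gamma+\eta-(1-\eta)(\gamma-\eta)+C_1h^{1/4}\le(\gamma+2)\eta+C_1h^{1/4}.
\]
By Lemma \ref{lem:step}(b) and Gronwall's lemma, $\dd(\mu_k,\nu_k)^2\le C\eta+C_1h^{1/4}$ for $k\ge k^*$. Here $C$ does not depend on $\eta$, $r$ or $K$. This is at most $\tau^2$ for large $n$.
\end{proof}

\subsection{Proofs}\label{sec:proofs}

Let $G$ be the event on which $\osc(0,T)\le C_0T(\gamma+3)$ and $\osc(t_k,t_{k+1})\le C_0h(\gamma+3)$ for all $k$. By Lemma \ref{lem:part}, every particle control satisfies
\begin{equation}\label{eq:G}
\P(G^c)\le(n+1)e^{-N(\gamma+2)} .
\end{equation}
On $G$, the measure $\mu^N_t$ moves by at most $C\sqrt h$ during each stage. It also stays in the compact set $\Kc=\{\mu:\int|x-x_0|^2\mu(\di x)\le C_0T(\gamma+3)\}$. We partition $\Kc$ into $M$ Borel \emph{cells} of diameter at most $h^2$, where $M$ does not depend on $N$. By convexity of $\dd$, the mean of a random measure with values in one cell is within $h^2$ of every point of that cell.

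\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}]
Let $z>\liminf\Zc_N(\varepsilon_N)$ and $\theta>0$. Choose $\tau$ so that a displacement of size $\tau$ changes $\widehat g,\Psi,\varphi$ by at most $\theta$, and fix any large $n$. For infinitely many $N$ there is a particle control whose expected loss at $z$ is at most $2\varepsilon_N$. We shall turn it into a guide. Define the failure event
\[
F=G^c\cup\Big\{\max\big(\widehat g(\mu^N_T)-z,\ \varphi(\mu^N_T),\ \max_k\Psi(t_k,\mu^N_{t_k})\big)>\theta\Big\}.
\]
On $G$, the inequality $\Psi(t_k,\mu^N_{t_k})>\theta$ forces $\Psi\ge\theta/2$ during an adjacent stage. So the loss is at least $\theta\min(1,\Lambda h/2)$ on $F\cap G$. With $\beta_0=\{\gamma-\eta\}_+$, Markov's inequality and \eqref{eq:G} give $\P(F)\le4^{-n-1}e^{-N\beta_0}$ for large $N$. When $\gamma=0$, this uses $\varepsilon_N\to0$.

\medskip
\emph{Step 1: the positions.} A position of stage $k$ and reserve $\beta\ge0$ is a law $\P$ on the canonical space of $(X^i,\alpha^i,W^i)_i$ with three properties: the path up to $t_k$ is deterministic, the system is a controlled solution of \eqref{eq:part} on $[t_k,T]$, and
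\[
\P(F)\le4^{k-n-1}e^{-N\beta}.
\]
Its measures are $\nu_j=\mu^N_{t_j}$, $j\le k$. Our control provides the initial position. At a position of stage $n$, the path is deterministic and lies outside $F$.

\medskip
\emph{Step 2: tilting.} Take a position, a law of $(\xi,y)$ and a function $p$ as in Definition \ref{def:guide}. Add to $\Fc_{t_k}$ variables $\xi^1,\dots,\xi^N$, independent of each other and of the system, where $\xi^i$ has the law of $\xi$ given $y=X^i_{t_k}$. On $[t_k,t_{k+1}]$ set
\[
u^i_t=\sigma(t,X^i_{t_k},\alpha^i_t,\nu_k)^\top p(\xi^i,X^i_{t_k}),\qquad
\hat e=\frac1{2N}\sum_i\int|u^i|^2\di t .
\]
Let $\P'=L\,\P$ be the Girsanov measure under which the processes $\tilde W^i=W^i-\int u^i\di t$ are Brownian. Thus
\[
\log L=\sum_i\int u^i\cdot\di\tilde W^i+N\hat e .
\]
Let $\Pi=\P(F|\Fc_{t_{k+1}})$, which is a function of the canonical path. Since $\E'[\Pi/L]=\P(F)$, we have $\Pi\le4\P(F)L$ with $\P'$-probability at least $3/4$. The stochastic integral in $\log L$ has variance at most $C_1N$. Hence, for large $N$, with $\P'$-probability at least $1/2$,
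\begin{equation}\label{eq:Pi}
\Pi\le4^{k-n}\exp\big(-N(\beta-\hat e-h^2/3)\big).
\end{equation}
If $p=0$, then $L=1$, and we read \eqref{eq:Pi} with the exponent $-N\beta$. In both cases \eqref{eq:Pi} gives $\Pi<1$, so that $\mu^N_{t_{k+1}}\in\Kc$.

\medskip
\emph{Step 3: conditioning.} By the pigeonhole principle, there is an event $E$ on which \eqref{eq:Pi} holds, $\mu^N_{t_{k+1}}$ lies in a single cell, and $\hat e$ lies in a single interval of length $h^2/3$, with $\P'(E)\ge c>0$. The constant $c$, and the $O(\cdot)$ terms below, are uniform in $N$, in the position and in the submitted data.

Work under $\P''=\P'(\cdot|E)$, with an independent uniform index $I$. Since $\Ent(\P''|\P')\le\log(1/c)$, \eqref{eq:foll} gives
\[
\tilde W^i=B^i+\int v^i\di t,\qquad \E''\int|v^I|^2\di t=O(1/N).
\]
Let $y=X^I_{t_k}$. The $\xi^i$ are independent under $\P'$, with unchanged laws. Therefore the law of $(\xi^I,y)$ is within $O(N^{-1/2})$ of the submitted law in total variation, and it has the same second marginal. With an extra uniform variable we construct an $\Fc_{t_k}$-measurable $\xi$ such that $(\xi,y)$ has exactly the submitted law and $\P''(\xi\ne\xi^I)=O(N^{-1/2})$.

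The required step is $(\xi,y,\alpha^I,B^I-B^I_{t_k})$, with $y^+=X^I_{t_{k+1}}$. To bound $R$, apply Lemma \ref{lem:part} with $H=C_1h$. Then replace the drift $u^I+v^I$ by $u^p$, which changes the endpoint by $O(N^{-1/4})$ in $L^2$. For large $N$ we obtain $[R]\le C_1h^{3/2}$, and also $|e-\E''\hat e|\le h^2/3$.

Almost every conditional law of $\P$ given the path up to $t_{k+1}$ is a controlled solution of \eqref{eq:part} after $t_{k+1}$. Since $\P''\ll\P$, we can choose one that corresponds to a point of $E$. At this point $\hat e\le e+2h^2/3$. By \eqref{eq:Pi}, the chosen law is a position with reserve $\beta-e-h^2\ge0$, or with reserve $\beta$ if $p=0$. Its measure $\nu_{k+1}$ is within $h^2$ of $\E''[\mu^N_{t_{k+1}}]=\Lc(y^+)$. We have thus constructed a guide.

\medskip
\emph{Step 4: playing the game.} Let the states $\mu_k$ of the game drive this guide. The controller plays the law $\pi_k$ of $(\xi,\alpha,W)$ in the returned step. Given a reply $Q_k$, change the probability on the space of the step by the density $\frac{\di Q_k}{\di\pi_k}(\xi,\alpha,W)$. By \eqref{eq:foll}, this gives an $H_k$-perturbation with $H_k=\Ent(Q_k|\pi_k)$, and $\mu_{k+1}=\Lc(\xi^+)$ with $\bar R=0$.

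Lemma \ref{lem:track} yields $\dd(\mu_k,\nu_k)\le\tau$ for all $k$, whatever the replies. The final position lies outside $F$, so $V_n(\gamma,-2\theta)\le z+2\theta$. This holds for every large $n$. Letting $\theta\downarrow0$ gives $V_-(\gamma)\le z$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
Let $\theta>0$ and $z>\liminf_nV_n(\gamma,\theta)$. Fix a small $\tau$, and a large $n$ with $V_n(\gamma,\theta)<z$. The game and the particles now exchange their roles.

\medskip
\emph{Step 1: the guide.} The positions are the histories of the game whose continuation value is less than $z$. The reserve is the unspent budget. At each position there is a plan $\pi$ such that every affordable reply leads to another position.

Given a law of $(\xi,y)$ and a function $p$, take $(y,\alpha,W')\sim\pi$, with $\xi$ conditionally independent of $(\alpha,W')$ given $y$. Apply the Girsanov transformation that makes $W=W'-\int u^p\di t$ Brownian. It preserves the law of $(\xi,y)$, turns $(\xi,y,\alpha,W)$ into a step, and has entropy $e$. The new law of $(y,\alpha,W')$ is therefore a reply to $\pi$ of cost at most $e\le\beta$. It leads to $\nu_{k+1}=\Lc(y^+)$ with $R=0$. So these positions form a guide.

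\medskip
\emph{Step 2: the particle control.} At time $t_k$, round each $X^i_{t_k}$ to a point $\hat x^i$ of a countable grid containing $x_0$, with error at most $h^2$. Let the empirical measures $\mu_k$ of the rounded points drive the guide. There are only countably many histories, so all choices are measurable.

Given the past, draw triples $(y^i,\alpha^i,W^i-W^i_{t_k})$ independently, the $i$-th one from the law of $(y,\alpha,W)$ in the returned step given $\xi=\hat x^i$. Reveal the $y^i$ at time $t_k$ and the paths progressively. Then $(W^i)_i$ is a Brownian motion in the resulting filtration. Solving \eqref{eq:part} stage by stage defines a particle control.

\medskip
\emph{Step 3: its loss.} Count $\Kc^c$ as an additional cell. Let $e^{-NH_k}$ be the conditional probability, given the past before the $k$-th draw, of the cell in which $\mu^N_{t_{k+1}}$ actually falls. The conditional expectation of $e^{NH_k}$ is at most $M+1$. Hence
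\begin{equation}\label{eq:cells}
\P\Big(\sum_kH_k>\gamma+\eta\Big)\le(M+1)^ne^{-N(\gamma+\eta)} .
\end{equation}

Fix the past, and condition further on a cell contained in $\Kc$. This costs entropy $NH_k$. Before this last conditioning the triples are independent, and the tuple $(\hat x^I,y^I,\alpha^I,W^I-W^I_{t_k})$ has the law of the step. After it, this tuple is an $H_k$-perturbation, by \eqref{eq:foll}, the bound on the marginal entropies, and convexity of entropy. With $\xi^+=X^I_{t_{k+1}}$, Lemma \ref{lem:part} gives \eqref{eq:rem} for $\bar R$. Moreover $\dd(\mu_{k+1},\Lc(\xi^+))\le2h^2$ for every outcome in the cell.

Lemma \ref{lem:track} thus applies to almost every outcome in $G\cap\{\sum_kH_k\le\gamma+\eta\}$. For such an outcome, $\dd(\mu^N_t,\nu_k)\le\tau+C\sqrt h\le2\tau$ during stage $k$, and $\dd(\mu^N_T,\nu_n)\le2\tau$. The guide meets the constraints with margin $\theta$, and $\widehat g(\nu_n)<z$. If $\tau$ is small, the loss at the level $z+C\tau$ therefore vanishes on this event.

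The loss is bounded, so \eqref{eq:G} and \eqref{eq:cells} give $w_N(z+C\tau)\le\varepsilon_N$ for large $N$. Hence $\limsup\Zc_N(\varepsilon_N)\le z+C\tau$. We conclude by letting $\tau\downarrow0$, then $z\downarrow\liminf_nV_n(\gamma,\theta)$, and finally $\theta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
1) The functions $\overline v(\theta)=\limsup_nV_n(\gamma,\theta)$ and $\underline v(\theta)=\liminf_nV_n(\gamma,\theta)$ are nondecreasing. They are therefore continuous, with values in $(-\infty,+\infty]$, outside a countable set. At a point where both are continuous, Theorem \ref{th:main} applied to the shifted constraints gives
\[
\overline v(\theta)\le\liminf\Zc_N(\varepsilon_N)\le\limsup\Zc_N(\varepsilon_N)\le\underline v(\theta)\le\overline v(\theta).
\]
Without constraints, both functions are constant near $0$.

2) If $\gamma=0$, the only reply is $Q_k=\pi_k$. Gluing successive plans conditionally on the current state gives a control on $[0,T]$. The $\mu_k$ are the marginals of its Euler scheme, in which the state and the law are frozen during each stage. Conversely, the Euler scheme of any control defines a sequence of plans. The Euler error is $O(\sqrt h)$ in $L^2$, uniformly in the control. With Remark \ref{rem:weak}, this gives $V^{\theta-s}-s\le V_n(0,\theta)\le V^{\theta+s}+s$ for any $s>0$ and all large $n$. The result follows.
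\end{proof}

\section{Policies that ignore the empirical measure}\label{sec:policy}

In \cite[Algorithm 1]{GPW}, the control of a particle is a function of its own state and of the remaining cost level $Z$. Without running cost $Z$ is constant. If the dynamics have no interaction, each particle then applies the same rule to its own noise. We call such policies \emph{local}. They cannot react to the adversary, and at exponential thresholds this can make the level set empty.

\begin{Pro}\label{pro:local}
For every $\gamma>0$ there is a problem satisfying Assumption \ref{ass}, without running cost or interaction in the dynamics, with the following properties. One has $V^\theta=0$ for $\theta$ near $0$, and $\Zc_N(\varepsilon)=-\varepsilon$ for all $N$ and all $\varepsilon\ge0$. If \eqref{eq:w} is restricted to local policies, then $\Zc_N(e^{-\gamma N})=+\infty$ for large $N$.
\end{Pro}

\begin{proof}
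Take $d=T=2$, $A=[-1,1]$, $x_0=0$, $g=0$ and $\Psi=-1$. The state is $(W_{t\wedge1},\int_0^t\alpha_s\di s)$, with $W$ scalar. Choose $s\in(0,1)$ with $s^2<\gamma$, and put $\ell=\frac s6\E[\sin^2W_1]$. The terminal constraint is
\[
\varphi(\mu)=\int4\wedge|x_2-m(\mu)|\,\mu(\di x)-\ell,\qquad m(\mu)=\int\sin x_1\,\mu(\di x).
\]
The control $\alpha=0$ gives $\varphi=-\ell$ in the mean-field problem. The particle control $\alpha^i_t=m(\mu^N_1)\mathbf 1_{t>1}$ gives $\varphi(\mu_T^N)=-\ell$ surely. This proves the first two claims.

Under a local policy, the final state of particle $i$ is $(W^i_1,Y(W^i))$ for one function $Y$ with $|Y|\le2$. Let $P$ be the Wiener measure and $Q=(1+s\sin W_1)P$. Then $\E^P\sin W_1=0$ and $\E^Q\sin W_1=6\ell$. Either $\E^P|Y|\ge2\ell$, or
\[
\E^Q|Y-6\ell|\ge6\ell-2\E^P|Y|\ge2\ell .
\]
By Chebyshev's inequality, for $N$ large independently of $Y$, the event $\{\varphi(\mu^N_T)\ge\ell/2\}$ has probability at least $1/2$ under $P^{\otimes N}$ or under $Q^{\otimes N}$. By the Cauchy-Schwarz inequality, its $P^{\otimes N}$-probability is at least $\frac14(1+s^2)^{-N}$. For large $N$ the expected loss is thus at least $\frac18\Lambda\ell e^{-s^2N}>e^{-\gamma N}$, whatever $z$.
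\end{proof}

\section{Application to portfolio selection}\label{sec:mv}

\subsection{The mean-variance problem}

We turn to the unconstrained benchmark of \cite[Section 5.2]{GPW}. After rescaling the portfolio by the volatility, the particles follow
\[
\di X^i_t=\alpha^i_t(\kappa\,\di t+\di W^i_t),\qquad X^i_0=x_0,
\]
where $\kappa>0$ is the Sharpe ratio. Every square-integrable particle control is allowed. Let $\bar X_t$ and $v_t$ be the mean and the variance of $\mu_t^N$. For $\lambda>0$, put
\[
C^N=\lambda v_T-\bar X_T,\qquad w_N(z)=\inf\E\{C^N-z\}_+,
\]
and define $\Zc_N$ by \eqref{eq:Z}. The mean-field value is $V=-x_0-(e^{\kappa^2T}-1)/(4\lambda)$, see \cite{ZL}. Assumption \ref{ass} fails here, and we argue directly.

Let $\zeta=\exp(-\kappa W_T-\kappa^2T/2)$ be the risk-neutral density. Its entropy is $\gamma^*=\kappa^2T/2$. With $q$ ranging over positive functions of $W_T$, define
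\[
\chi(\gamma)=\inf\big\{\E[\zeta^2/q]-1:\ \E[q]=1,\ \E[q\log q]\le\gamma\big\},\qquad
z(\gamma)=-x_0-\frac{\chi(\gamma)}{4\lambda}.
\]

\begin{Theorem}\label{th:mv}
\begin{enumerate}
\item If $\varepsilon_N\to0$ and $N^{-1}\log(1/\varepsilon_N)\to\gamma\in[0,\infty]$, then $\Zc_N(\varepsilon_N)\to z(\gamma)$. One has $z(\gamma)=V$ only for $\gamma=0$, and $z(\gamma)=-x_0$ exactly for $\gamma\ge\gamma^*$.
\item There are $c,C,N_0>0$, depending only on $\kappa,T,\lambda$, such that for $N\ge N_0$ and $0\le\varepsilon\le1/N$,
\[
c\min\Big\{1,\sqrt{\frac{\log(1/\varepsilon)}N}\Big\}\le\Zc_N(\varepsilon)-V\le C\min\Big\{1,\sqrt{\frac{\log(1/\varepsilon)}N}\Big\}.
\]
\end{enumerate}
\end{Theorem}

With the parameters of \cite{GPW}, one has $V\approx-1.0504$ and $\gamma^*\approx0.092$, while the exact zero level $\Zc_N(0)$ tends to $-1$. The lower bound covers all controls. It cannot be avoided by a richer class of policies or by better training.

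\subsection{Proofs for the mean-variance problem}

By translation we take $x_0=0$. Constants now depend only on $\kappa,T,\lambda$.

\begin{lem}\label{lem:q}
The function $\chi$ is continuous, and $0\le\chi(0)-\chi(\gamma)\le C\sqrt\gamma$. For $0<\gamma<\gamma^*$, the infimum is attained by a density $q$ of entropy $\gamma$ such that $\log q$ is a smooth $\kappa$-Lipschitz function of $W_T$ and
\begin{equation}\label{eq:foc}
\zeta^2/q^2=1+\chi(\gamma)+a(\log q-\gamma),\qquad\text{for some } 0<a\le C/\sqrt\gamma .
\end{equation}
\end{lem}

\begin{proof}
We have $1-1/q\le2(\sqrt q-1)$ and $\E(\sqrt q-1)^2\le\E[q\log q]$. The Cauchy-Schwarz inequality then gives the bound on $\chi(0)-\chi(\gamma)$. Continuity on $(0,\infty)$ follows from convexity.

For $a>0$ and $b\in\R$, the equation $\zeta^2=q^2(a\log q+b)$ has a unique solution $q>e^{-b/a}$. It satisfies $q\le\max(e^{(1-b)/a},\zeta)$ and $0<\di\log q/\di\log\zeta<1$. It decreases from $+\infty$ to $0$ as $b$ increases. So exactly one value $b=b(a)$ gives a probability density $q_a$. By dominated convergence, $b(a)$ and the entropy $H_a$ of $q_a$ are continuous in $a$.

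The function $q_a$ minimizes $\zeta^2/q+aq\log q+(b-a)q$ pointwise. It therefore minimizes $\E[\zeta^2/q]+a\E[q\log q]$ among densities, and it attains $\chi(H_a)$. Comparison with $q=1$ gives
\[
aH_a\le\chi(0)-\chi(H_a)\le C\sqrt{H_a},
\]
so $H_a\to0$ as $a\to\infty$. Comparison with $q=\zeta$ gives $(\E|q_a-\zeta|)^2\le\chi(H_a)\le a\gamma^*$. By Fatou's lemma, $\liminf_{a\to0}H_a\ge\gamma^*$. Thus $H_a=\gamma$ for some $a\le C/\sqrt\gamma$. Integrating $\zeta^2/q^2=a\log q+b$ against $q$ identifies $b$ and gives \eqref{eq:foc}.
\end{proof}

Unbounded portfolios can hide very large losses on the event where a likelihood ratio is large. The lower bound below handles this by stopping the change of measure.

\begin{lem}\label{lem:low}
Let $q$ be a probability density such that $\log q$ is a $\kappa$-Lipschitz function of $W_T$. For $N\ge2$, $s,x>0$ and $0\le\varepsilon\le e^{-x}$,
\[
\Zc_N(\varepsilon)\ge-\frac{\E[\zeta^2/q]-1}{4\lambda}-\varepsilon e^x-\frac C{\sqrt N}-C\big(e^{-sx}\,\E[q^{1+s}]^N\big)^{1/4}.
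\]
\end{lem}

\begin{proof}
Let $\Q$ have density $\prod_iq(W^i_T)$, and let $L_t$ be its density process. Under $\Q$, each $W^i$ has a drift bounded by $\kappa$. Let $T_x$ be the first time at which $L$ reaches $e^x$, capped at $T$. Put $\tilde\Q=L_{T_x}\P$ and $S=\{L_{T_x}<e^x\}$. The measures $\Q$ and $\tilde\Q$ agree on $\Fc_{T_x}$. Since $L^s$ is a $\Q$-submartingale,
\[
\omega:=\Q(S^c)\le e^{-sx}\,\E[q^{1+s}]^N .
\]

As $w_N(0)=0$, it suffices to consider $z\le0$ with $w_N(z)\le\varepsilon$. Take $\varepsilon'\in(\varepsilon,2e^{-x})$ and a control with $\E\{C^N-z\}_+\le\varepsilon'$. Since $L_{T_x}\le e^x$,
\begin{equation}\label{eq:tilt}
\E^{\tilde\Q}[C^N]\le z+\varepsilon'e^x\le2 .
\end{equation}
Let $A_t=\frac1N\sum_i|\alpha^i_t|^2$. By It\^o's formula, the $\tilde\Q$-drift of $v_t$ is at least
\[
(1-1/N)A_t-4\kappa\sqrt{A_tv_t}\ge\tfrac14A_t-16\kappa^2v_t .
\]
Hence $\E^{\tilde\Q}v_T\ge c\,\E^{\tilde\Q}\int_0^TA_t\di t$, while $\E^{\tilde\Q}\bar X_T\le C(\E^{\tilde\Q}\int_0^TA_t\di t)^{1/2}$. So \eqref{eq:tilt} bounds $\E^{\tilde\Q}\int_0^TA_t\di t$, and
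\begin{equation}\label{eq:L2}
\frac1N\sum_i\E^{\tilde\Q}\sup_{t\le T}|X^i_t|^2\le C .
\end{equation}

Let $Y^i=X^i_{T_x}$ and $\psi_i=(\zeta/q)(W^i_T)$, with averages $\bar Y$ and $\bar\psi$. Under $\Q$ the $\psi_i$ are independent, with mean $1$ and variance $\E[\zeta^2/q]-1$. Their fourth moments are at most $C$, because $|\log q|\le C+\kappa|W_T|$. On $S$ we have $T_x=T$. Averaging the inequalities
\[
\lambda(Y^i-\bar Y)^2\ge-(\psi_i-1)(Y^i-\bar Y)-\frac{(\psi_i-1)^2}{4\lambda}
\]
shows that, on $S$,
\[
C^N\ge\Theta:=-\frac1N\sum_i\psi_iY^i+(\bar\psi-1)\bar Y-\frac1{4\lambda N}\sum_i(\psi_i-1)^2 .
\]

Under $\psi_i\Q$, the process $W^i_t+\kappa t$ is a Brownian motion in the full filtration. So $X^i_{\cdot\wedge T_x}$ is a local martingale, and its supremum is integrable by \eqref{eq:L2}. Thus $\E^\Q[\psi_iY^i]=0$. Also $\E^\Q|(\bar\psi-1)\bar Y|\le CN^{-1/2}$, and H\"older's inequality gives $\|\Theta\|_{L^{4/3}(\Q)}\le C$. On $S^c$ we use $C^N\ge-\bar X_T$ and \eqref{eq:L2}. We obtain
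\[
\E^{\tilde\Q}[C^N]\ge\E^\Q[\Theta\mathbf 1_S]-C\omega^{1/2}\ge-\frac{\E[\zeta^2/q]-1}{4\lambda}-\frac C{\sqrt N}-C\omega^{1/4}.
\]
It remains to compare with \eqref{eq:tilt} and to let $\varepsilon'\downarrow\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mv}]
Write $\ell=\log(1/\varepsilon)$.

\medskip
\emph{Upper bounds.} We claim that $\Zc_N(\varepsilon)\le z(\ell/N)$ whenever $\ell\ge1$ and $N\ge N_0$. By Lemma \ref{lem:q}, this gives the upper bounds in both items. If $\ell/N\ge\gamma^*$, then $z(\ell/N)=0$ and the control $\alpha=0$ suffices.

Otherwise apply Lemma \ref{lem:q} with $\gamma=\ell/N$, and put $\psi=\zeta/q$ and $\chi=\chi(\gamma)$. The wealth $X_T=(1+\chi-\psi)/(2\lambda)$ satisfies $\E[\zeta X_T]=0$. It is a smooth function of $W_T$ whose derivative grows at most exponentially, so its delta hedge is square-integrable. Let each particle use this hedge with its own noise. With $m=\chi/(2\lambda)$, \eqref{eq:foc} gives
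\[
\lambda(X_T-m)^2-X_T=\frac{\psi^2-1-2\chi}{4\lambda}=z(\gamma)+\frac a{4\lambda}(\log q-\gamma).
\]
Since $v_T\le\frac1N\sum_i(X_T^i-m)^2$ and $\{y\}_+\le e^y$, it follows that
\[
w_N(z(\gamma))\le\frac a{4\lambda N}\,\E\Big\{\sum_i\log q(W^i_T)-\ell\Big\}_+\le\frac a{4\lambda N}\,e^{-\ell}.
\]
As $a\le C\sqrt N$, this is at most $\varepsilon$ for $N\ge N_0$. The claim is proved.

\medskip
\emph{Lower bound in 1).} If $\gamma=0$, apply Lemma \ref{lem:low} with $q=1$, $x=1$ and $s\to\infty$. If $\gamma>0$, take $0<\gamma'<\gamma''<\gamma\wedge\gamma^*$. Let $q$ be the minimizer for $\gamma'$, and let $x=N\gamma''$. Then $\varepsilon_Ne^x\to0$. Since $\log\E[q^{1+s}]=s\gamma'+o(s)$, the last term in Lemma \ref{lem:low} tends to $0$ for a small fixed $s$. Thus $\liminf\Zc_N(\varepsilon_N)\ge z(\gamma')$, and we let $\gamma'\uparrow\gamma\wedge\gamma^*$.

For $0<u\le\kappa$, the density $q=\exp(-uW_T-u^2T/2)$ has entropy $u^2T/2$, and
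\begin{equation}\label{eq:shift}
\E[\zeta^2/q]=e^{(\kappa-u)^2T}\le e^{\kappa^2T}-\kappa Tu .
\end{equation}
Hence $z(\gamma)>z(0)=V$ for $\gamma>0$. Moreover $\E[\zeta^2/q]=1$ only if $q=\zeta$. Since the infimum is attained, $\chi(\gamma)=0$ exactly when $\gamma\ge\gamma^*$.

\medskip
\emph{Lower bound in 2).} As $\Zc_N$ is nonincreasing, we may assume $\log N\le\ell\le N$. Use the density in \eqref{eq:shift} with $u=c_0\sqrt{\ell/N}$, where $c_0=\min\{\kappa,(21T)^{-1/2}\}$. Take $x=\ell/2$ and $s=6$. Then $\varepsilon e^x\le N^{-1/2}$, and
\[
e^{-sx}\,\E[q^{1+s}]^N=e^{-3\ell+21c_0^2T\ell}\le N^{-2}.
\]
Lemma \ref{lem:low} gives $\Zc_N(\varepsilon)-V\ge c\sqrt{\ell/N}-CN^{-1/2}$. Since $\ell\ge\log N$, the first term dominates for large $N$.
\end{proof}

\end{document}
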